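# Iterative Reweighting for Robust Sparse Recovery from Matrices with Random Signs and Arbitrary Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a fixed $k$-sparse vector in $\mathbb{R}^n$ from a matrix whose entries have independent random signs and arbitrary magnitudes. The noise may be heavy-tailed and heterogeneous, but must be independent of the signs. For such matrices, $\ell_1-\ell_p$ minimization can fail with $n/2$ noiseless measurements of a 2-sparse vector. We design a polynomial-time method, based on a smoothed $\ell_1$ loss, that reweights both the rows and the candidate values of each coordinate. It recovers an integer signal with entries bounded by $M$ from $O(\alpha^{-2}k\log(nM/k))$ measurements, provided that a fraction $\alpha$ of the rows have no zero entry and no error. Without noise, it recovers a real signal from $O(k\log(n\kappa))$ measurements when the magnitudes lie in $[1,\kappa]$. Both results follow from a prediction bound that needs no moment, small-ball or restricted eigenvalue condition. A low-degree lower bound gives evidence that no efficient method attains this prediction bound when the noise or the signal may depend on the signs.

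**Keywords:** sparse recovery, $\ell_1-\ell_p$ minimization, iterative reweighted method, heavy-tailed measurements, gross errors

## 1 Introduction

In compressed sensing one observes

$$b=Ax^*+w, \tag{1}$$

where $A\in\mathbb{R}^{m\times n}$ is known, $x^*$ has at most $k$ nonzero entries, and $w$ is noise. For Gaussian $A$ and $w=0$, $\ell_1$ minimization recovers $x^*$ from $O(k\log(n/k))$ measurements [1, 5]. For heavy-tailed or heterogeneous noise, the least absolute deviation loss is a standard choice [18]. Xiu, Kong, Li and Qi [20] combined it with a nonconvex penalty in the $\ell_1-\ell_p$ model

$$\min\ \|Ax-b\|_1+\lambda\|x\|_p^p. \tag{2}$$

Extending Lu [14], they proved that accumulation points of several iterative reweighted methods are generalized stationary points of (2).

The purpose of (2) is robust recovery of $x^*$. The $\ell_1$ loss limits the influence of a large entry of $b$, but not that of a large entry of $A$. Accordingly, efficient methods that use about $k\log n$ measurements have been analyzed under assumptions on the sizes of the entries.

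Lecué and Mendelson [11] and Dirksen, Lecué and Rauhut [4] showed that a small-ball condition and about $\log n$ moments suffice for $\ell_1$ minimization to recover all sparse vectors. This moment condition is nearly necessary [11], even after column normalization [15]. Truncation methods need fewer moments [19], and a special decoder exists for stable entries [12]. Row reweighting succeeds when some of the rows form a restricted isometry [9]. For arbitrary matrices there are computational lower bounds [21], although random supports can be handled with $\mathrm{poly}(k,\log n)$ measurements [3].

In contrast, the intractable $\ell_0$ minimization only needs independent, identically distributed rows that are often nonzero on each nonzero sparse vector [11, Theorem D]. Random signs on nonzero magnitudes guarantee this. We therefore ask whether random signs alone are enough for efficient and robust recovery from about $k\log n$ measurements.

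In this paper we answer the question positively for a fixed signal, with a logarithmic dependence on the numerical range. Let

$$a_{ji}=\xi_{ji}r_{ji}, \tag{3}$$

where the $r_{ji}\ge0$ are arbitrary and the $\xi_{ji}$ are independent uniform signs. By conditioning on the magnitudes, (3) covers every matrix with independent symmetric entries, identically distributed or not. It also allows any dependence among the magnitudes.

For a signal and noise that are independent of the signs, our main result, Theorem 3.2, bounds the cumulative truncated prediction error of a new reweighted method. It has the following consequences, each with high probability and in polynomial time.

- An integer signal bounded by $M$ is recovered from $O(\alpha^{-2}k\log(nM/k))$ measurements if $\alpha m$ rows have no zero entry and no error. The magnitudes do not enter the bound, and the errors may sit on the most influential rows (Theorem 4.1).
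- If $1\le r_{ji}\le\kappa$ and the errors are independent with $\mathbb P(|w_j|\le\epsilon)\ge\gamma$, a real signal is estimated with error $O(\epsilon\gamma^{-1}\sqrt{k\log n/m})$. This holds when $m\ge C\gamma^{-2}k\log n$ and $m$, $\kappa$ and $\|x^*\|_\infty/\epsilon$ are polynomially bounded in $n$ (Theorem 4.2).
- If $1\le r_{ji}\le\kappa$ and $w=0$, a real signal of any dynamic range is recovered exactly from $O(k\log(n\kappa))$ measurements (Theorem 4.3).

The method keeps the $\ell_1$ loss, the $\epsilon$-approximation and the reweighting principle of [20], but it does not minimize (2). Several of its ingredients are classical. Multiplicative updates for sparse targets go back to Littlestone [13], and we use the linear form of [2]. Querying at a posterior median is due to Horstein [8]. Coordinatewise posteriors appear in Bayesian online compressed sensing [17]. Exponential weights over whole vectors give sparse prediction bounds for arbitrary designs [7], but without a polynomial running time. What is new here is the choice of the smoothing parameter for each row, a quadratic bonus in the update, and an inequality for Rademacher sums that holds at every scale.

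Section 2 shows that (2) can fail under (3) and proves this inequality. Section 3 presents the method and its error bound, and Section 4 derives the recovery results. Section 5 gives the lower bound for data that depend on the signs. Section 6 contains concluding remarks.

## 2 Preliminary

### 2.1 Notation

In Sections 2–4, $A$ follows (3) with deterministic magnitudes and has rows $a_j^T$. The vector $x^*$ is deterministic, $\|x^*\|_0\le k$, and $1\le k\le n/2$. The errors $w_1,\dots,w_m$ are independent of each other and of the signs. They may be deterministic, and they need not be symmetric or integrable. We write

$$\|h\|_{(j)}^2=\sum_{i=1}^n r_{ji}^2h_i^2,$$

which equals $\mathbb E(a_j^Th)^2$ for fixed $h$.

Let $\tau=1/20$, and let $\Pi$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line, and $\delta\in(0,1)$ is a failure probability. Running times refer to rational input written in binary. The probability statements hold for real data as well.

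### 2.2 Failure of (2) under random signs

The next example is a version of the spike constructions in [11, 15] with deterministic magnitudes.

**Proposition 2.1** *Let $0<p\le1$ and $m\ge2$, and let $n\ge2m$ be a multiple of $m$. Put $r_{ji}=3m^{1/p}$ if $i\equiv j \pmod m$, and $r_{ji}=1$ otherwise. Let $x^*$ be the indicator vector of $\{1,m+1\}$ and let $w=0$. With probability at least $1/2$, there is no $\lambda>0$ for which $x^*$ is a global minimizer of (2).*

**Proof** With probability $1/2$ we have $a_{1,1}=-a_{1,m+1}$, and then $\|b\|_\infty\le2$. The matrix $A_0$ formed by the first $m$ columns is diagonally dominant, with $\|A_0z\|_\infty\ge2m^{1/p}\|z\|_\infty$ for all $z$. Hence $Ax=b$ has a solution supported on these columns with $\|x\|_\infty\le m^{-1/p}$. It satisfies $\|x\|_p^p\le1<\|x^*\|_p^p$. □

All columns here have the same list of magnitudes, and so do all rows. Normalizing them does not help.

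### 2.3 An inequality for the $\epsilon$-approximation of the $\ell_1$ loss

Let $f(t)=(1+t^2)^{1/2}$, so that $uf(t/u)=(t^2+u^2)^{1/2}$ is the usual smooth approximation of $|t|$. Since $f''(t)=(1+t^2)^{-3/2}$, we have

$$|f'|\le1,\qquad 0<f''\le1,\qquad |(\log f'')'|\le 3/2. \tag{4}$$

The following lemma plays the role of Gaussian integration by parts. It places no restriction on the coefficients $t_i$.

**Lemma 2.2** *Let $Z=z_0+\sum_i\xi_it_i$, where $z_0\in\mathbb R$, $t\in\mathbb R^n$ and the $\xi_i$ are independent uniform signs. Let $y_i=\Pi(t_i)$, and suppose that the numbers $\bar y_i,\nu_i$ satisfy*

$$|\bar y_i|\le\tau/2,\qquad \bar y_i^2\le\nu_i/2. \tag{5}$$

*Put $L=\sum_iy_i^2$, $V=\sum_i\nu_i$ and*

$$H=f'(Z)\sum_i\xi_i(y_i-\bar y_i)-\tfrac12f''(Z)(L-V).$$

*Then $\mathbb EH\ge0$. If $|z_0|\le1$, then $\mathbb EH\ge c_0\min\{1,L+V\}$, where $c_0=10^{-5}$.*

**Proof** Changing the signs of $\xi_i$, $t_i$ and $\bar y_i$ together, we may assume that $t_i\ge0$. Let $c_i=\mathbb E\,\xi_if'(Z)$, $D=\mathbb Ef''(Z)$ and $Z_i=Z-\xi_it_i$. Averaging over $\xi_i$ gives

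$$c_i=\frac12\,\mathbb E\int_{Z_i-t_i}^{Z_i+t_i}f''(s)\,ds,\qquad D=\frac12\,\mathbb E\,[f''(Z_i-t_i)+f''(Z_i+t_i)].$$

The interval of integration contains two nonoverlapping end segments of length $y_i$, and they cover it if $t_i\le\tau$. By (4), on each segment $f''$ lies between $0.9$ and $1.1$ times its value at the outer endpoint. Thus

$$c_i\ge0.9Dy_i,\qquad\text{and}\qquad c_i\le1.1Dy_i\ \text{ if }t_i\le\tau. \tag{6}$$

We have $\mathbb EH=\sum_i\Gamma_i$, where $\Gamma_i=c_i(y_i-\bar y_i)-\frac D2(y_i^2-\nu_i)$. We claim that

$$\Gamma_i\ge\tfrac1{25}(c_iy_i+D\nu_i). \tag{7}$$

First suppose that $c_i=\vartheta Dy_i$ with $\vartheta\in[0.9,1.1]$. By (5),

$$y_i\bar y_i\le0.3y_i^2+\bar y_i^2/1.2\le 0.3y_i^2+\nu_i/2.4.$$

Therefore

$$\Gamma_i/D\ge(0.7\vartheta-0.5)y_i^2+(0.5-\vartheta/2.4)\nu_i\ge(\vartheta y_i^2+\nu_i)/25,$$

which is (7). By (6), the only other case is $y_i=\tau$ and $c_i>1.1D\tau$. The left side of (7) minus the right side is then an affine function of $c_i$ with slope $24\tau/25-\bar y_i>0$. It is nonnegative at $c_i=1.1D\tau$ by the preceding computation. This proves the claim, and so

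$$\mathbb EH\ge\frac1{25}\Big(\sum_ic_iy_i+DV\Big)\ge0. \tag{8}$$

Now let $|z_0|\le1$, and put $Y=Z-z_0$ and $\sigma=\|t\|_2$. If $\sigma\le1$, then $\mathbb P(|Y|\le2)\ge3/4$, so $D\ge\frac34f''(3)>0.02$. By (6) and (8), $\mathbb EH\ge0.9D(L+V)/25\ge c_0(L+V)$.

If $\sigma>1$, then $y_i\ge\tau t_i/\sigma$. Since $\mathbb EY^4\le3\sigma^4$, the Paley–Zygmund inequality gives $\mathbb P(|Y|\ge\sigma/2)\ge3/16$. On this event,

$$f'(z_0+|Y|)-f'(z_0-|Y|)\ge f''(3/2)>1/6.$$

By the symmetry of $Y$,

$$\sum_ic_it_i=\mathbb E\,Yf'(z_0+Y)=\tfrac12\,\mathbb E\,|Y|\big(f'(z_0+|Y|)-f'(z_0-|Y|)\big)\ge\frac{\sigma}{128}.$$

Hence (8) yields $\mathbb EH\ge\tau/(25\cdot128)>c_0$. □

## 3 The iterative reweighted method

### 3.1 Description of the method

Fix $\Delta>0$ and an integer $M\ge1$, and let $G=\{l\Delta: l\in\mathbb Z,\ |l|\le M\}$. For each coordinate $i$, the method keeps a probability vector $\mu_i$ of weights on $G$. It reads each row once.

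**Algorithm 1: An iterative reweighted method for (1)**

Choose $\epsilon>0$ and $\gamma\in(0,1]$, and put $\beta=10^{-6}\gamma$ and $\eta=\beta/8$. For all $i$, set $\mu_i(0)=1-k/n$ and $\mu_i(v)=k/(2Mn)$ for $v\ne0$. Set $j=1$.

1) For each $i$, let $x_i^j\in G$ be the smallest median of $\mu_i$.

2) Let $u_j$ be the first number in the sequence $\epsilon,2\epsilon,4\epsilon,\dots$ for which
$$V_j:=\sum_i\sum_{v\in G}\mu_i(v)\,g_i(v)^2\le1,\qquad\text{where } g_i(v)=\Pi\Big(\frac{a_{ji}(v-x^j_i)}{u_j}\Big).$$

3) Put $z_j=(b_j-a_j^Tx^j)/u_j$ and
$$s_i(v)=f'(z_j)\,g_i(v)-\tfrac12f''(z_j)\,g_i(v)^2+\beta\, g_i(v)^2.$$
Let $\tilde s_i(v)$ be the same expression with $f'(z_j)$, $f''(z_j)$ and $g_i(v)$ rounded to nearest multiples of $1/(8mn)$. Multiply each $\mu_i(v)$ by $1+\eta\tilde s_i(v)$, and normalize each $\mu_i$.

4) If $\sum_i(1-\mu_i(0))>2k$, halve $\mu_i(v)$ for all $i$ and all $v\neq0$, and normalize again.

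5) If $j<m$, increase $j$ by one and return to step 1).

**End**

The first two terms of $s_i(v)$ approximate the decrease of the smoothed loss when $x_i^j$ is replaced by $v$. By Lemma 2.2 they favor the true values on average. However, they fluctuate strongly in a row where many true coordinates have large entries, and the method does not know which rows these are. The bonus $\beta g_i(v)^2$ compensates the true values for this fluctuation. Step 2) ensures that the average bonus under the current weights, summed over all $n$ coordinates, is at most $\beta$.

The rounding serves only to keep the computation polynomial. From the definitions,

$$|s_i(v)|\le2|g_i(v)|,\qquad |\tilde s_i(v)-s_i(v)|\le\frac1{mn},\qquad |\tilde s_i(v)|\le 1. \tag{9}$$

**Proposition 3.1** *At the start of every iteration, $\sum_i(1-\mu_i(0))\le2k$, and hence $\|x^j\|_0\le4k$. Algorithm 1 runs in time polynomial in the input length, with $M$ written in binary.*

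**Proof** Step 3) multiplies the odds $(1-\mu_i(0))/\mu_i(0)$ by at most $(1+\eta)/(1-\eta)<2$. If the halving in step 4) takes place, all odds therefore end below their values at the start of the iteration. The first claim follows by induction. A nonzero median requires $1-\mu_i(0)\ge1/2$, which gives the second.

Each $\tilde s_i$ is a step function of $v$ with $O(mn)$ steps. Thus $\mu_i$ can be stored as a step function on $G$ with $O(m^2n)$ steps. Before normalization, its values are products of $O(m)$ rational numbers of polynomial length. Medians and the sums in step 2) can be computed from this representation. Finally, step 2) stops at the latest when $u_j\ge2\sqrt n\,M\Delta\max_ir_{ji}$. □

### 3.2 The error bound

**Theorem 3.2** *Suppose that there is $\bar x\in G^n$ with*

$$\|\bar x\|_0\le k,\qquad \sum_{j,i}r_{ji}|\bar x_i-x_i^*|\le\epsilon. \tag{10}$$

*Let $\pi_j=\mathbb P(|w_j|\le\epsilon)$, and let $N_\gamma$ be the number of rows with $\pi_j<\gamma$. With probability at least $1-\delta$, the iterates of Algorithm 1 satisfy*

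$$\sum_{j=1}^m\pi_j\min\Big\{1,\frac{\|x^j-x^*\|_{(j)}^2}{\epsilon^2}\Big\}\le C_0\Big(\frac k\gamma\log\frac{nM}{k\delta}+\gamma N_\gamma\Big), \tag{11}$$

*where $C_0\ge1$ is an absolute constant.*

If $x^*\in G^n$, condition (10) holds for all magnitudes.

**Proof** In iteration $j$, let $\mu_i$ denote the weights at the start of the iteration, and define

$$t_i=\frac{r_{ji}(x_i^*-x_i^j)}{u_j},\qquad y_i=\Pi(t_i),\qquad L_j=\sum_iy_i^2.$$

Let $\bar y_i$ and $\nu_i$ be the mean and the second moment of $\Pi(r_{ji}(v-x_i^j)/u_j)$ when $v$ has law $\mu_i$. Then $V_j=\sum_i\nu_i$. Since $x_i^j$ is a median, this variable is positive with probability at most $1/2$ and negative with probability at most $1/2$. Its bound $\tau$ and the Cauchy–Schwarz inequality therefore give (5).

Step 2) does not depend on the signs in row $j$. Hence all these quantities are determined by the first $j-1$ measurements. We write $\mathbb E_j$ for the expectation conditional on those measurements.

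We have $z_j=w_j/u_j+\sum_i\xi_{ji}t_i$. Let $H_j$ be the variable $H$ of Lemma 2.2 with $Z=z_j$, and put $q_j=\min\{1,L_j+V_j\}$. Conditioning on $w_j$ and using $u_j\ge\epsilon$, we obtain

$$\mathbb E_jH_j\ge c_0\pi_jq_j. \tag{12}$$

The formula for $s_i$ makes sense at every real argument, and it gives

$$\sum_i\Big(s_i(x_i^*)-\sum_v\mu_i(v)s_i(v)\Big)=H_j+\beta(L_j-V_j). \tag{13}$$

We first bound $\sum_jH_j$ from above. Consider the potential $\Phi=-\sum_i\log\mu_i(\bar x_i)\ge0$. Its initial value satisfies

$$\Phi_1\le k\log(2Mn/k)+2k.$$

A halving in step 4) changes $\Phi$ by at most

$$k\log2+\sum_i\log\Big(1-\frac{1-\mu_i(0)}2\Big)\le k\log2-k<0,$$

where the weights in this line are those just before the halving. Step 3) decreases $\Phi$ by

$$\sum_i\Big[\log\big(1+\eta\tilde s_i(\bar x_i)\big)-\log\Big(1+\eta\sum_v\mu_i(v)\tilde s_i(v)\Big)\Big].$$

The function $s_i$ is Lipschitz with constant $2r_{ji}/\epsilon$, and $s\mapsto\log(1+\eta s)$ is Lipschitz with constant $2\eta$ on $[-1,1]$. Also $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$. By (9) and (13), the decrease is at least

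$$\eta\big(H_j+\beta(L_j-V_j)\big)-4\eta^2L_j-\eta\Big(\frac3m+\frac4\epsilon\sum_ir_{ji}|\bar x_i-x_i^*|\Big).$$

Summing over $j$, and using (10) and $\eta=\beta/8$, we find

$$\sum_j\Big(H_j+\frac\beta2L_j-\beta V_j\Big)\le\frac{8\Phi_1}\beta+7. \tag{14}$$

Next we compare $H_j$ with its conditional mean. By Proposition 3.1, at most $5k$ of the $y_i$ are nonzero, and

$$\sum_i|\bar y_i|\le\tau\sum_i\big(1-\mu_i(x_i^j)\big)\le6k\tau.$$

In particular $L_j\le k$, while $V_j\le1$ by step 2). It follows that $|H_j|\le11k\tau+k/2\le2k$ and

$$\mathbb E_jH_j^2\le2\sum_i(y_i-\bar y_i)^2+\tfrac12(L_j-V_j)^2\le5k(L_j+V_j).$$

Let $\rho=\beta/(20k)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\mathbb E_j\exp\Big(-\rho\Big[H_j-\mathbb E_jH_j+\frac\beta4(L_j+V_j)\Big]\Big)\le1.$$

Applying Markov's inequality to the product over $j$, we obtain, with probability at least $1-\delta$,

$$\sum_jH_j\ge\sum_j\Big(\mathbb E_jH_j-\frac\beta4(L_j+V_j)\Big)-\frac{20k}\beta\log\frac1\delta. \tag{15}$$

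Insert (12) and (15) into (14). The coefficient of $L_j$ is $\beta/4>0$, so these terms can be dropped. As $V_j\le q_j$ and $5\beta/4=c_0\gamma/8$, we get

$$\sum_j\Big(\pi_j-\frac\gamma8\Big)q_j\le\frac{Ck}\gamma\log\frac{nM}{k\delta}.$$

If $\pi_j\ge\gamma$, the $j$th term is at least $\pi_jq_j/2$. Otherwise it is at least $\pi_jq_j/2-\gamma/8$. Consequently

$$\sum_j\pi_jq_j\le\frac{Ck}\gamma\log\frac{nM}{k\delta}+\frac{\gamma N_\gamma}4.$$

It remains to check that the minimum in (11) is at most $400q_j$. If $u_j>\epsilon$, the value $u_j/2$ was rejected in step 2). Since $\Pi(2t)^2\le4\Pi(t)^2$, this gives $V_j>1/4$. If $u_j=\epsilon$, then either some $|t_i|$ exceeds $\tau$ and $L_j\ge1/400$, or $L_j=\|x^j-x^*\|_{(j)}^2/\epsilon^2$. The required bound holds in each case. □

## 4 Recovery of the signal

### 4.1 Integer signals and gross errors

**Theorem 4.1** *Let $x^*\in\{-M,\dots,M\}^n$ and let $w$ be any fixed vector. Suppose that at least $\alpha m$ rows, $0<\alpha\le1$, have $w_j=0$ and no zero entry. If*

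$$m\ge\frac{Ck}{\alpha^2}\log\frac{nM}{k\delta},$$

*then a polynomial-time algorithm, given $A,b,k,M,\alpha$, returns $x^*$ with probability at least $1-\delta$.*

**Proof** Run Algorithm 1 with $\Delta=1$, $\gamma=\alpha/(4C_0)$, and $\epsilon$ equal to the smallest nonzero $|a_{ji}|$. Apply Theorem 3.2 with $\delta/2$. If no iterate equals $x^*$, each of the $\alpha m$ good rows contributes $1$ to the left side of (11). The right side is less than $\alpha m$. Hence $x^*$ is among the iterates with probability at least $1-\delta/2$.

To identify it, say that $x$ *beats* $x'$ if $|b_j-a_j^Tx|<|b_j-a_j^Tx'|$ holds for more rows than the reverse strict inequality. Fix $x\ne x^*$ and let $Y_j=a_j^T(x^*-x)$. Let $B_j\in\{-1,0,1\}$ be the sign of $|Y_j+w_j|-|w_j|$.

The variable $Y_j$ is symmetric. When it is nonzero, at least one of its two signs gives $B_j=1$, so $\mathbb EB_j\ge0$. In a good row, $\mathbb EB_j=\mathbb P(Y_j\ne0)\ge1/2$. By Hoeffding's inequality, $x^*$ fails to beat $x$ with probability at most $\exp(-\alpha^2m/8)$.

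There are at most $e^k(2Mn/k)^{4k}$ vectors in $G^n$ with at most $4k$ nonzero entries. With probability at least $1-\delta/2$, $x^*$ beats all the others. The algorithm returns the iterate that beats every iterate different from it. □

### 4.2 Real signals and heavy-tailed noise

**Theorem 4.2** *Suppose that $1\le r_{ji}\le\kappa$ for all $j,i$, that $\|x^*\|_\infty\le B$ with $B>0$, and that $\mathbb P(|w_j|\le\epsilon)\ge\gamma$ for all $j$. Put*

$$\Lambda=k\log\big(mn\kappa(1+B/\epsilon)/\delta\big).$$

*If $m\ge C\Lambda/\gamma^2$, then a polynomial-time algorithm, given $A,b,k,\kappa,B,\epsilon,\gamma$, returns $\hat x$ such that, with probability at least $1-\delta$,*

$$\|\hat x-x^*\|_2\le\frac{C\epsilon}\gamma\sqrt{\frac\Lambda m}.$$

**Proof** Take $\Delta=\epsilon/(mk\kappa)$ and $M=\lceil B/\Delta\rceil$. Rounding $x^*$ to the grid gives (10). We have $N_\gamma=0$ and $\|h\|_{(j)}\ge\|h\|_2$. By (11), the average of $\min\{1,\|x^j-x^*\|_2^2/\epsilon^2\}$ is at most $\theta=C_0\Lambda/(\gamma^2m)<1/3$. Hence at least two thirds of the iterates lie within distance $d=\epsilon\sqrt{3\theta}$ of $x^*$.

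For each iterate, find the smallest ball centered there that contains more than half of the iterates. Let $\hat x$ be a center with least radius. This radius is at most $2d$, and the ball contains an iterate within $d$ of $x^*$. Therefore $\|\hat x-x^*\|_2\le3d$. □

For matrices of signs and Gaussian noise of level $\epsilon$, the minimax error has order $\epsilon\sqrt{k\log(n/k)/m}$ [16]. Theorem 4.2 is therefore optimal in order when $\gamma$ is constant, $k\le n^{1-c}$ for a fixed $c>0$, and the argument of the logarithm is polynomial in $n$. The same dependence on $\gamma$ was obtained in [6] under spread and restricted eigenvalue assumptions on the matrix.

### 4.3 Exact recovery of real signals

Without noise, the dependence on the range of the signal can be removed. We find the support in stages. All stages can use the same rows, because the intermediate supports belong to a fixed family of at most $k$ sets.

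**Theorem 4.3** *Suppose that $1\le r_{ji}\le\kappa$ for all $j,i$ and that $w=0$. Let $x^*$ be any fixed real $k$-sparse vector. If $m\ge Ck\log(n\kappa/\delta)$, then a polynomial-time algorithm, given $A,b,k,\kappa,\delta$, returns $x^*$ with probability at least $1-\delta$.*

**Proof** Take two disjoint blocks $(A',b')$ and $(A'',b'')$, each of $m_0=\lceil C_1k\log(n\kappa/\delta)\rceil$ rows, where $C_1$ is a large absolute constant. Let $S$ be the support of $x^*$. We first show that, with probability at least $1-\delta/2$,

$$\|A'h\|_\infty\ge\tfrac12\|h\|_\infty\quad\text{for all $h$ supported on }S. \tag{16}$$

Fix $h$ with $\|h\|_\infty=1$. Flipping the sign at a largest coordinate changes $a_j^Th$ by at least $2$, so $\mathbb P(\|A'h\|_\infty<1)\le2^{-m_0}$. Take a union bound over the at most $(5k\kappa)^k$ such vectors on $S$ whose coordinates are multiples of $1/\lceil k\kappa\rceil$. Rounding any other such vector to this set changes $A'h$ by at most $1/2$ in each entry. This proves (16).

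Start with $T=\emptyset$ and repeat the following steps.

1) Compute the least squares solution $x^{(T)}$ of $A'x=b'$ supported on $T$, and put $\varrho=\|A'x^{(T)}-b'\|_\infty$. If $\varrho=0$, return $x^{(T)}$.

2) Apply Theorem 4.2 to $(A'',\,b''-A''x^{(T)})$ with $B=2\varrho$, $\gamma=1$ and $\epsilon=\varrho/(5m_0k^2\kappa)$. Call the result $\hat h$.

3) Sort the numbers $|\hat h_i|$, $i\notin T$, in decreasing order. Add to $T$ the indices that precede the first gap larger than $2\epsilon$.

The algorithm reports failure if there is no such gap or if $|T|$ exceeds $k$.

Let $\mathcal T$ consist of the proper subsets of $S$ of the form $\{i:|x_i^*|\ge t\}$ with $t>0$. This family is deterministic and has at most $k$ members. Condition on a first block that satisfies (16). For each $T\in\mathcal T$, the vector $h=x^*-x^{(T)}$ is then fixed, nonzero and supported on $S$, and $\|h\|_\infty\le2\varrho$. Moreover $B/\epsilon=10m_0k^2\kappa$. For large $C_1$, Theorem 4.2 with failure probability $\delta/(2k)$ gives $\|\hat h-h\|_\infty\le\epsilon$. With probability at least $1-\delta/2$, this holds for all $T\in\mathcal T$.

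Suppose that the current $T$ belongs to $\mathcal T$, and let $\overline T$ be its complement. The least squares property gives

$$\varrho\le\|A'x^*_{\overline T}\|_2\le m_0k\kappa\|x^*_{\overline T}\|_\infty,$$

so $\|x^*_{\overline T}\|_\infty\ge5k\epsilon$. Since $h=x^*$ on $\overline T$, the sorted list falls from at least $(5k-1)\epsilon$ to at most $\epsilon$ within $k$ steps. Thus a gap larger than $2\epsilon$ exists.

Every index before this gap has a strictly larger value of $|x_i^*|$ than every index after it. The enlarged set is therefore either $S$ or a member of $\mathcal T$. After at most $k$ stages $T=S$. Then $\varrho=0$, and $x^{(T)}=x^*$ by (16). □

For independent Cauchy entries, for example, the ratio of the largest magnitude to the smallest is polynomial in $mn$ with high probability. After scaling, Theorem 4.3 applies with $O(k\log n)$ measurements.

## 5 A lower bound for data that depend on the signs

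Theorem 3.2 assumes that the signal and the noise are independent of the signs. We now give evidence, in the low-degree framework [10], that an efficient method needs both assumptions.

Let $0<\theta\le1/2$, let $D\ge1$ be an integer, and put

$$\omega=(mD)^{-1/2},\qquad q=(1-\theta)/k+\theta\omega.$$

We define two laws for $(A,b)$. Under both, the $b_j$ are independent uniform signs.

Under $Q$, the entries of $A$ are independent of each other and of $b$. Each equals $1$ or $-1$ with probability $q/2$ apiece, and is $0$ otherwise.

Under $P$, a uniform $k$-subset $S$ is drawn, and the columns outside $S$ are generated as under $Q$. On $S$, the rows are generated independently as follows.

- With probability $1-\theta$, one uniformly chosen entry equals $b_j$ and the others are zero.
- With probability $\theta$, each entry is independently a fresh uniform sign with probability $\omega$, and zero otherwise.

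Given its magnitudes, a matrix drawn from $P$ follows (3). If $x^*$ is the indicator vector of $S$, then $b_j=a_j^Tx^*$ in all rows of the first kind. In the other rows the error depends on the signs.

**Theorem 5.1** *Suppose that $k\le m$, $D\le\theta^2m$, $m^3D\le\theta^2k^4$ and $n\ge Ck^2$. Let $F(A,b)$ be a sum of functions, each depending on $b$ and on at most $D$ columns of $A$. In particular, $F$ may be any polynomial of degree at most $D$. Then*

$$|\mathbb E_PF-\mathbb E_QF|\le\frac{Ck}{\sqrt n}\sqrt{\mathrm{Var}_QF}.$$

**Proof** The assumptions imply

$$\frac1k\le\theta\omega\le q\le\omega\le\frac\theta D,\qquad \frac1{k^2q}\le\frac1m. \tag{17}$$

Fix $S$ and $I\subseteq S$ with $1\le|I|=t\le D$. Consider $b_j$ together with the entries of row $j$ in $I$. Let $R_0$ and $R_1$ be their likelihood ratios with respect to $Q$ for the two kinds of row. Put $d_0=1/k-q$, $d_1=\omega-q$ and $g=(1-\omega)/(1-q)$. Direct computation in $L^2(Q)$ and (17) give

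$$\|R_0\|^2=\frac{(1-t/k)^2}{(1-q)^{t}}+\frac{2t}{k^2q(1-q)^{t-1}}=1+\frac{td_0^2}q+\frac t{k^2q}+O(t^2\omega^2),$$

$$\langle R_0,R_1\rangle=\Big(1-\frac tk\Big)g^t+\frac{t\omega}{kq}g^{t-1}=1+\frac{td_0d_1}q+O(t^2\omega^2),$$

$$\|R_1\|^2=\Big(1+\frac{d_1^2}{q(1-q)}\Big)^t=1+\frac{td_1^2}q+O(t^2\omega^2/\theta^2),$$

with absolute implied constants. By the choice of $q$, we have $(1-\theta)d_0+\theta d_1=0$. Therefore

$$\|(1-\theta)R_0+\theta R_1\|^2\le1+\frac t{k^2q}+Ct^2\omega^2\le1+\frac{Ct}m.$$

The rows are independent given $S$. Hence the likelihood ratio of $b$ and the columns in $I$ has squared norm at most $e^{Ct}$. It is the same for every $S\supseteq I$.

Let $R=dP/dQ$, and let $R=\sum_IR^{I}$ be its orthogonal Efron–Stein decomposition with respect to the columns, conditional on $b$. Then $R^{\emptyset}=1$. A given $S$ contributes to $R^I$ only if $I\subseteq S$, which has probability at most $(k/n)^{|I|}$. Thus

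$$\sum_{1\le|I|\le D}\|R^I\|^2\le\sum_{t=1}^Dn^t(k/n)^{2t}e^{Ct}=O(k^2/n),$$

provided that $n/k^2$ exceeds a sufficiently large absolute constant. The function $F$ has no component with $|I|>D$. The Cauchy–Schwarz inequality applied to $\langle R-1,F-\mathbb E_QF\rangle$ completes the proof. □

To relate this to Theorem 3.2, consider any method that computes an integer vector $x^j$ from the first $j-1$ measurements. Under $Q$, the equality $a_j^Tx^j=b_j$ has conditional probability at most $1/2$. Suppose that under $P$ the method satisfied (11) with $\epsilon=\gamma=1$ and with $\pi_j$ replaced by the indicator of $w_j=0$. The equality would then hold in all but $O(k\log n+\theta m)$ rows. For a small constant $\theta$, this distinguishes $P$ from $Q$ once $m\gg k\log n$. Yet for $n\gg k^2$ and $D\le\theta^2m$, Theorem 5.1 excludes separation by polynomials of degree $D$ up to $m$ of order $k^{4/3}D^{-1/3}$.

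The errors can also be moved into the signal. Take $\theta=k/m$, and append to $A$ an $m\times m$ diagonal matrix of random signs. With high probability, $b$ is then the exact image of an $O(k)$-sparse integer vector that is bounded by $k+1$ and depends on the signs. A version of (11) valid for all signals simultaneously would again distinguish $P$ from $Q$. Here Theorem 5.1 applies for $2k\le m\le k^{6/5}D^{-1/5}$.

These conclusions concern low-degree tests and are not a proof of hardness for all polynomial-time algorithms. The matrices used contain zeros, so the conclusions bear on Theorem 3.2 and not directly on the results of Section 4.

## 6 Concluding remarks

We have shown that random signs suffice for polynomial-time recovery of a fixed sparse signal from a number of measurements that is linear in $k$, up to one logarithmic factor. For bounded integer signals this holds for all nonzero magnitudes, and it survives gross errors in all but a fixed fraction of the rows, as long as the errors are independent of the signs. The model (2) can fail on the same class of matrices with $m=n/2$.

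Our constants are far from optimized, and we make no claim about practical speed. The logarithm in our exact recovery results contains either the range $M$ of an integer signal or the range $\kappa$ of the matrix. We do not know whether $O(k\log n)$ measurements suffice for efficient recovery when the signal is real and the nonzero magnitudes are unrestricted.
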